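# How Many Hash Functions Does a Gaussian Process Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted locality sensitive hashing (WLSH) estimator of Kapralov, Nouri, Razenshteyn, Velingker and Zandieh (2020) approximates a kernel matrix with a number of hash functions that grows with the size of the dataset. We ask how many hash functions are needed to reproduce the Gaussian process of the kernel in mean square, and which bucket shape needs the fewest. For every WLSH estimator whose widths and spectral density have finite logarithmic moments, we find a sharp threshold that does not depend on the number of points. For random binning in dimension $d$ it is $(3.052\ldots)^{d+o(d)}$. We then show that, for every shift-invariant kernel with a spectral density, every sparse factorization needs $(e/2)^{d-o(d)}$ nonzeros per point in the worst case, even if it depends on the data. Gaussian-shaped buckets attain this bound for the Gaussian and Matérn kernels. Finally, for the Gaussian kernel on $n$ points in dimension $c\ln n$, we determine the exact exponent of the sparsity of oblivious feature maps, for every $c$. The lower bounds also hold for subspace embeddings, and the upper bounds give risk guarantees for kernel ridge regression.

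## 1 Introduction

Hashing approximates a kernel matrix $K\in\mathbb R^{n\times n}$ by a matrix that may have high rank and yet is cheap to store and apply. A *weighted hash function* gives each point $x$ a bucket $h(x)$ and a weight $a(x)$, and estimates the kernel by $a(x)a(y)\mathbf 1[h(x)=h(y)]$. An average of $m$ such estimates has the form $\widetilde K=\Phi\Phi^\top$, where $\Phi$ has at most $m$ nonzeros per row. It therefore takes $O(nm)$ memory and $O(nm)$ time per matrix-vector product.

The random binning features of Rahimi and Recht (2007) use random grids and unit weights. Kapralov et al. (2020) let a *bucket-shaping function* $f$ determine the weights, which makes smooth kernels available. They proved that $m=O(\|f\|_\infty^{2d}\epsilon^{-2}(n/\lambda)\log n)$ hash functions give an oblivious subspace embedding (OSE), meaning that with high probability
$$(1-\epsilon)(K+\lambda I)\preceq \widetilde K+\lambda I\preceq(1+\epsilon)(K+\lambda I).\tag{1}$$
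They also showed that random binning needs the factor $n/\lambda$.

Their kernels are designed around the Gaussian processes (GPs) that they generate. The estimator generates a GP as well, by placing an independent Gaussian coefficient on each bucket. How large must $m$ be for this process to be close to the true one? Which bucket shape makes $m$ smallest, and could some other sparse representation do better? We measure closeness as follows.

**Definition 1 (Mean-square distance).** For positive semidefinite $K,\widetilde K\in\mathbb R^{n\times n}$, let
$$W(K,\widetilde K)^2=\min\ \tfrac1n\,\mathbb E\|\eta-\widetilde\eta\|_2^2,$$
where the minimum is over couplings of $\eta\sim N(0,K)$ and $\widetilde\eta\sim N(0,\widetilde K)$.

This is the normalized 2-Wasserstein distance. Our kernels have unit diagonal, so the zero matrix is at distance $1$.

**Kernel ridge regression (KRR).** Condition (1) implies $W^2\le\epsilon(1+\lambda)$. Hence all our lower bounds apply to OSEs with $\lambda\le1$ and $\epsilon\le1/4$. In the other direction, replacing $K$ by $\widetilde K$ increases the in-sample root mean square error of KRR under the GP prior by at most $2W$, for all $\lambda$ at once (Lemma 17).

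**WLSH estimators.** Our first result locates the threshold for the estimator of Kapralov et al. Neither $n$ nor $\|f\|_\infty$ appears in it.

**Theorem 2 (informal version of Corollary 8).** *Let $H$ be the differential entropy of the one-dimensional spectral density plus the expected logarithm of the grid width. With $e^{d(H+\delta)}$ hash functions, $W\to0$ on all datasets. With $e^{d(H-\delta)}$, there are datasets on which $W\ge1-o(1)$.*

For random binning, $e^H=2e^{1-\gamma_E}=3.052\ldots$, where $\gamma_E$ is Euler's constant.

**Optimal buckets.** The best possible base is $e/2=1.359\ldots$, the constant in the entropic uncertainty principle.

**Theorem 3 (Main Theorem, informal version of Theorems 11 and 12 and Corollary 16).** *For every shift-invariant kernel with a spectral density, there is a dataset on which every $\Phi$ with $W(K,\Phi\Phi^\top)\le0.99$ has at least $(e/2)^de^{-O(d^{1/3})}$ nonzeros per row on average. For the Gaussian and Matérn kernels, $(e/2)^de^{O(\sqrt d)}$ oblivious weighted hash functions achieve any fixed error on every dataset.*

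The hard datasets in Theorem 3 are very large. For the Gaussian kernel we also determine the answer when $n$ is prescribed.

**Theorem 4 (Main Theorem, informal version of Theorems 14 and 15).** *Let $d=c\ln n$, and let $\gamma>0$ solve $(1+\gamma)\ln(1+\gamma)-\gamma\ln\gamma=1/c$. The optimal number of nonzeros per point of an oblivious feature map for the Gaussian kernel is*
$$n^{\,1-c\ln(1+2\gamma)+o(1)},$$
*and it is attained by weighted hashing.*

For $c=1,10,100$ the exponent is about $0.27$, $0.60$, $0.74$. For large $c$ it is $1-(2+o(1))/\ln c$. No assumption is made on the diameter or the statistical dimension of the data.

Our upper bounds are in $W$, and we do not claim that they give (1). We count nonzeros, which govern memory and matrix-vector products. We do not optimize the time needed to evaluate the new hash functions.

### 1.1 Related work

The closest work is Kapralov et al. (2020). Their lower bound concerns one estimator, as does that of Avron et al. (2017) for random Fourier features. The lower bound of Bach (2017) counts all features and so does not constrain the number of nonzeros per point. Balog et al. (2016) compared feature maps by their nonzeros experimentally, and Chen et al. (2016) compared the matrix errors of binning and Fourier features. Gorodissky and Wagner (2026) extend unweighted LSH to further exponential kernels and show that the Gaussian kernel admits none. We know of no earlier sharp exponent for general sparse factorizations of kernel matrices.

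Among local methods, cubic grid interpolation (Wilson and Nickisch, 2015) uses $4^d$ weights per point. The fast Gauss transform (Greengard and Strain, 1991) uses $\log^{O(d)}(1/\epsilon)$ terms. The oblivious embeddings of Ahle et al. (2020) and Han et al. (2022) achieve the stronger guarantee (1), with bounds that depend on the radius of the data.

We use several known ideas.

- Theorem 2 is an analogue of quantum soft covering (Ahlswede and Winter, 2002; Cheng and Gao, 2022), with $H$ in the role of the mutual information. The truncation in its proof follows Han and Verdú (1993). The additional point here is that one threshold serves all datasets.
- Our Gaussian buckets combine Poisson sums of bumps (Lewis, 1989) with ball carving (Andoni and Indyk, 2006).
- The lower bounds follow the spirit of Landau's (1967) density theorem, and take their constant from Beckner (1975).
- Lemma 13 adapts Luttinger's (1973) rearrangement argument for heat traces.

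## 2 Preliminaries

We write $\widehat u(\xi)=\int u(x)e^{-2\pi i x^\top\xi}dx$, and $|T|$ for Lebesgue measure. The operator $P_T$ is the projection of $L^2(\mathbb R^d)$ onto the frequencies in $T$. Operations on vectors such as $w\xi$ and $x/w$ are coordinatewise, and $|w|=\prod_l w_l$ for a width vector $w$.

The nuclear and Hilbert–Schmidt norms satisfy $\|AB\|_*\le\|A\|_{HS}\|B\|_{HS}$. Also, $\|A\|_*$ is at most the sum of the norms of the columns of $A$. The pseudoinverse of $K$ is $K^+$.

A *kernel* is a real function $k(x-y)$ whose Fourier transform $\widehat k$ is a probability density. Define $q$ by $\widehat q=\sqrt{\widehat k}$ and put $q_x=q(\cdot-x)$. Then $q$ is real and even, and $\langle q_x,q_y\rangle=k(x-y)$. A dataset $x^1,\dots,x^n$ has kernel matrix $K_{ij}=k(x^i-x^j)$. The *fidelity* is $F(K,\widetilde K)=\|K^{1/2}\widetilde K^{1/2}\|_*$. When the arguments of $W$ or $F$ are omitted, they are $(K,\widetilde K)$.

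**Claim 5.** *Let $K,\widetilde K$ be the Gram matrices of vectors $(\psi_i)$ and $(\phi_i)$.*

1. *$W$ is a metric, $nW^2=\operatorname{tr}K+\operatorname{tr}\widetilde K-2F$, and $F=\|\sum_i\psi_i\phi_i^\top\|_*$. Moreover, $nW^2$ is the minimum of $\sum_i\|\psi_i-\phi_i\|^2$ over all such vectors in a common Hilbert space.*
2. *$nW^2\le\|K-\widetilde K\|_*$.*
3. *If $\operatorname{tr}K=n$ and $F\le\varphi\,(n\operatorname{tr}\widetilde K)^{1/2}$, then $W^2\ge1-\varphi^2$.*
4. *If $\operatorname{tr}K=n$ and $\Delta$ is symmetric with range inside that of $K$, then $\|\Delta\|_*^2\le n\operatorname{tr}(\Delta K^+\Delta)$.*

Condition (1) gives $\|K-\widetilde K\|_*\le\epsilon\operatorname{tr}(K+\lambda I)$, so part 2 yields $W^2\le\epsilon(1+\lambda)$, as stated above.

**Claim 6 (Uncertainty principle).** *If $u\in L^2(\mathbb R^d)$ vanishes outside $S$ and $|S||T|\le\Theta$, then $\|P_Tu\|_2\le\omega(\Theta)\|u\|_2$, where*
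$$\omega(\Theta)=2\big(\Theta/(e/2)^d\big)^{1/(4d^{1/3})}.$$

Both claims are standard consequences of known results; see Appendix A.

## 3 A sharp threshold for the WLSH estimator

We recall the estimator of Kapralov et al. (2020). Let $f$ be even and supported on $[-1/2,1/2]$, with $\|f\|_2=1$. Let $p$ be a density on $(0,\infty)$. One instance draws $w\sim p^{\otimes d}$ and a uniform shift $z\in\prod_l[0,w_l]$. It estimates the kernel by $\sum_{j\in\mathbb Z^d}f_j(x)f_j(y)$, where
$$f_j(x)=f^{\otimes d}\Big(\frac{x-z}{w}-j\Big).$$
The functions $f_j$ are orthogonal, and $\|f_j\|_2^2=|w|$. For any real $u\in L^2$, with $u_j=u(\cdot-z-jw)$, we have
$$\mathbb E_z\sum_ju_j(x)u_j(y)=\frac1{|w|}\int|\widehat u(\xi)|^2e^{2\pi i\xi^\top(x-y)}d\xi.\tag{2}$$

Given $w$, draw a frequency $\xi$ with density $|w|\,|\widehat f^{\otimes d}(w\xi)|^2$. By (2), the marginal density of $\xi$ is the spectral density $\widehat k$ of the WLSH kernel. Put
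$$Z=\ln\big(|w|/\widehat k(\xi)\big).$$

**Theorem 7.** *Let $\widetilde K$ be the average of $m$ independent instances, and let $L>0$.*

*(a) On every dataset, $(\mathbb E W^2)^{1/2}\le(L/m)^{1/4}+2\Pr[Z>\ln L]^{1/2}$.*

*(b) For every $\delta>0$ there is a dataset with $\mathbb EF/n\le(m/L)^{1/2}+\Pr[Z<\ln L]^{1/2}+\delta$.*

*Proof of (a).* Let $T_w=\{\xi:\widehat k(\xi)\ge|w|/L\}$, a symmetric set of finite measure. Let $\tau=\Pr[\xi\notin T_w]=\Pr[Z>\ln L]$. Put $f_j'=P_{T_w}f_j$, and let $A$ be the kernel matrix of $\sum_jf_j'(x)f_j'(y)$.

For $\alpha\in\mathbb R^n$ let $b(\xi)=\sum_l\alpha_le^{2\pi i\xi^\top x^l}$. Bessel's inequality gives
$$\alpha^\top A\alpha=\sum_j\Big|\int_{T_w}\widehat f_j\,b\Big|^2\le|w|\int_{T_w}|b|^2\le L\int\widehat k\,|b|^2=L\,\alpha^\top K\alpha .$$
Thus $A\preceq LK$, and hence $AK^+A\preceq LA$.

Let $\bar A$ be the average of the $m$ copies of $A$, and let $K_0=\mathbb EA$. By (2), $\mathbb E\sum_j(f_j-f_j')(x)^2=\tau$ for every $x$. Also by (2), $K-K_0$ is positive semidefinite with trace $\tau n$. Claim 5 therefore gives $\mathbb EW(\widetilde K,\bar A)^2\le\tau$ and $W(K_0,K)^2\le\tau$.

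For $\Delta=\bar A-K_0$, independence gives
$$\mathbb E\operatorname{tr}(\Delta K^+\Delta)\le\tfrac1m\mathbb E\operatorname{tr}(AK^+A)\le Ln/m .$$
By parts 2 and 4 of Claim 5, $\mathbb EW(\bar A,K_0)^2\le\sqrt{L/m}$. The triangle inequality finishes the proof. ∎

Part (b) is proved in Appendix B.

**Corollary 8.** *Fix $f$ and $p$, and let $\widehat k_1$ be the one-dimensional spectral density. Assume that both integrals in*
$$H=\int p(w)\ln w\,dw-\int\widehat k_1\ln\widehat k_1$$
*converge absolutely. Fix $\delta>0$ and let $d\to\infty$. If $m\ge e^{d(H+\delta)}$, then $\mathbb EW^2\to0$ uniformly over all datasets. If $m\le e^{d(H-\delta)}$, there are datasets on which $W\ge1-o(1)$ with probability $1-o(1)$.*

*Proof.* The variable $Z$ is a sum of $d$ i.i.d. terms of mean $H$. Apply Theorem 7 with $L=e^{d(H\pm\delta/2)}$ and use the law of large numbers. For the second statement, use Markov's inequality and $W^2\ge1-2F/n$. ∎

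For random binning, $p(w)=we^{-w}$ has $\mathbb E\ln w=1-\gamma_E$. The density $\widehat k_1(\xi)=2/(1+4\pi^2\xi^2)$ has entropy $\ln2$. This gives $e^H=2e^{1-\gamma_E}$.

## 4 Optimal buckets and kernel ridge regression

In this section we construct the optimal hash functions, state the matching lower bounds, and derive the guarantee for KRR.

### 4.1 Datasets of arbitrary size

After rescaling the data, the Gaussian kernel is $k(x)=e^{-\pi\|x\|^2/2}$. Then $q(x)=2^{d/4}e^{-\pi\|x\|^2}$ and $\widehat q=q$. The density $q^2$ is Gaussian with variance $1/(4\pi)$ per coordinate, so it concentrates near radius $r_d=\sqrt{d/(4\pi)}$. Let $b_d$ be the volume of the ball of this radius. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so
$$b_d\le(e/2)^{d/2}.$$

**Definition 9 (Gaussian buckets).** Fix a ball $B$ centered at the origin and an intensity $\nu>0$. One instance draws a Poisson process of centers in $\mathbb R^d$ with intensity $\nu$. If exactly one center $c$ satisfies $x-c\in B$, then $x$ goes to bucket $c$ with weight $\nu^{-1/2}q(x-c)$. Otherwise $x$ has weight zero.

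Let $\widetilde K$ be the average of $m$ independent instances. Write $\tau=\int_{B^c}q^2$ and $\psi_c=(q(x^i-c))_{i\le n}$, so that $K=\int\psi_c\psi_c^\top dc$. The vectors $u_c$ in the next lemma are used only in the analysis and may depend on the data.

**Lemma 10.** *Suppose that vectors $u_c$ in the range of $K$ satisfy*
$$u_c^\top K^+u_c\le L,\qquad\int\|u_c\|^2dc\le n,\qquad\int\|\psi_c-u_c\|^2dc\le\tau'n .$$
*Then $(\mathbb EW^2)^{1/2}\le\sqrt{\tau+\nu|B|}+2\sqrt{\tau'}+(L/(m\nu))^{1/4}$.*

*Proof.* The centers of all instances together form a Poisson process of intensity $m\nu$. Consider the chain of matrices
$$\widetilde K,\qquad\frac1{m\nu}\sum_c\psi_c\psi_c^\top,\qquad\frac1{m\nu}\sum_cu_cu_c^\top,\qquad\int u_cu_c^\top dc,\qquad K .$$
The feature vector of $x$ in $\widetilde K$ is obtained from $((m\nu)^{-1/2}q(x-c))_c$ by deleting coordinates. By Mecke's formula, their expected squared norm is $\tau+(1-\tau)(1-e^{-\nu|B|})\le\tau+\nu|B|$. By Claim 5(1), this bounds $\mathbb EW^2$ for the first step. Likewise, the second and fourth steps each have $\mathbb EW^2\le\tau'$.

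The difference $\Delta$ in the third step is a centered Poisson sum, so
$$\mathbb E\operatorname{tr}(\Delta K^+\Delta)=\frac1{m\nu}\int\|u_c\|^2\,u_c^\top K^+u_c\,dc\le\frac{Ln}{m\nu}.$$
Parts 2 and 4 of Claim 5 give $\mathbb EW^2\le\sqrt{L/(m\nu)}$ for this step. Now apply the triangle inequality. ∎

**Theorem 11.** *For every $d$ and $\epsilon\in(0,1)$, there are $B$ and $\nu$ such that*
$$m=\Big\lceil 2^{10}\epsilon^{-6}\,(e/2)^d\,e^{4\sqrt{d\ln(8/\epsilon)}}\Big\rceil$$
*instances give $\mathbb EW^2\le\epsilon^2$ for the Gaussian kernel on every dataset.*

*Proof.* Let $t=2\sqrt{\ln(8/\epsilon)}$, and let $B$ have radius $(1+t/\sqrt d)r_d$. Gaussian concentration gives $\tau\le e^{-t^2/2}=\epsilon^2/64$. Also $|B|\le(e/2)^{d/2}e^{t\sqrt d}$.

Take $u_c=((P_Bq_{x^i})(c))_i$. By Plancherel's theorem, the last two conditions of Lemma 10 hold with $\tau'=\tau$. Cauchy–Schwarz in the frequency domain gives $(\alpha^\top u_c)^2\le|B|\,\alpha^\top K\alpha$ for all $\alpha$. So $u_c$ lies in the range of $K$, and we may take $L=|B|$.

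Set $\nu=\epsilon^2/(64|B|)$. Then $L/(m\nu)\le(\epsilon/2)^4$, and the bound of Lemma 10 is at most $(\sqrt2/8+1/4+1/2)\epsilon<\epsilon$. ∎

The two factors of $|B|$ in this proof are the volumes of a bucket in space and in frequency. The next theorem shows that their product cannot be reduced at the exponential scale, for any kernel.

**Theorem 12 (Lower bound for all sparse factorizations).** *For every $d$, every kernel on $\mathbb R^d$ and every $\epsilon\in(0,1)$, there is a dataset with the following property. Every real matrix $\Phi$ with $W(K,\Phi\Phi^\top)\le1-\epsilon$ has at least*
$$n\,(e/2)^d\,(\epsilon/16)^{2d^{1/3}+1}$$
*nonzero entries.*

The dataset is a fine grid in a large cube. A column supported on volume $v$ has little energy on the set $\{\widehat k>v/\Theta\}$ unless $\Theta$ is about $(e/2)^d$ or more. To cover the remaining frequencies, the columns must overlap about $\Theta$ times. The full proof is in Appendix C.

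### 4.2 Datasets of a given size

Let $g(\gamma)=(1+\gamma)\ln(1+\gamma)-\gamma\ln\gamma$, the entropy of the geometric distribution with mean $\gamma$. For $R=g(\gamma)$ define
$$\mathcal E(R)=g(\gamma)-\ln(1+2\gamma).$$
Let $\beta=\beta(\gamma)=\frac12\ln(1+1/\gamma)$. Then
$$\coth\beta=1+2\gamma,\qquad g(\gamma)=\beta\coth\beta-\ln(2\sinh\beta).\tag{3}$$
The derivative of $\mathcal E(g(\gamma))$ in $\gamma$ is $2\beta-2\tanh\beta>0$. So $\mathcal E$ increases continuously from $0$ to $\ln(e/2)$.

To take advantage of a bound on $n$, we need an uncertainty principle for orthonormal systems. It is proved in Appendix C.

**Lemma 13.** *Let $|\Omega|\le y_1^db_d$, and let $B$ be the ball of radius $y_2r_d$. For every integer $r\ge2$ and every $\theta>0$,*
$$\operatorname{tr}\big[(P_B\mathbf 1_\Omega P_B)^r\big]\le\Big(\frac{\exp(r\,y_1y_2\sinh\theta)}{2\sinh(r\theta)}\Big)^d .$$

**Theorem 14.** *Fix $R,\delta>0$. There are parameters $B$, $\nu$ and $m$, depending only on $d,R,\delta$, with $m\le e^{d(\mathcal E(R)+4\delta)}$ for large $d$, such that Gaussian buckets give $\mathbb EW^2\to0$ as $d\to\infty$. The convergence is uniform over all datasets with $n\le e^{Rd}$.*

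*Proof.* Write $\mathcal E=\mathcal E(R)$. Let $B$ have radius $e^\delta r_d$, so that $\tau\to0$. Put $P=P_B$ and $L_0=e^{d(\mathcal E+2\delta)}/b_d$.

Let $\kappa_j$ be the positive eigenvalues of $K$, with orthonormal eigenvectors $v_j$. The singular value decomposition gives
$$\psi_c=\sum_j\sqrt{\kappa_j}\,\varphi_j(c)\,v_j,$$
where the $\varphi_j$ are orthonormal in $L^2$. Discard the indices with $\kappa_j<e^{-d}$. Divide the rest into at most $N=O_R(d)$ classes, so that the eigenvalues within a class differ by a factor of at most $2$. For a class $J$ let
$$\Omega_J=\Big\{c:\sum_{j\in J}\varphi_j(c)^2>L_0\Big\}.$$
Obtain $u_c$ from $\psi_c$ by keeping only the classes $J$ with $c\notin\Omega_J$. Then $u_c^\top K^+u_c\le NL_0$ and $\|u_c\|\le\|\psi_c\|$.

We claim that there is $\zeta=\zeta(d,R,\delta)\to0$ such that every class satisfies
$$\sum_{j\in J}\|\mathbf 1_{\Omega_J}P\varphi_j\|^2\le\zeta|J|.\tag{4}$$
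Let $D=|J|$. By Markov's inequality, $|\Omega_J|\le D/L_0$.

*Small classes.* If $D\le e^{d\mathcal E}$, then $|\Omega_J||B|\le(e/2)^de^{-\delta d}$. Claim 6 gives $\|\mathbf 1_{\Omega_J}P\|_{op}\le2e^{-\delta d^{2/3}/4}$, which proves (4).

*Large classes.* Otherwise $D=e^{dg(\gamma')}$ with $\mathcal E<g(\gamma')\le R$. Then $\beta=\beta(\gamma')$ is bounded above in terms of $R$. We can therefore fix an integer $r=r(R,\delta)\ge2$ such that $r\sinh(\beta/r)\le e^{\delta/2}\beta$ for all these $\beta$.

Apply Lemma 13 with $\theta=\beta/r$, $y_1=e^{g(\gamma')-\mathcal E-2\delta}$ and $y_2=e^\delta$. Monotonicity of $\mathcal E(\cdot)$ gives
$$y_1y_2\le(1+2\gamma')e^{-\delta}=e^{-\delta}\coth\beta .$$
Using (3) and $\beta\coth\beta\ge1$, we obtain
$$\operatorname{tr}\big[(P\mathbf 1_{\Omega_J}P)^r\big]\le\exp\Big(d\big[e^{-\delta/2}\beta\coth\beta-\ln(2\sinh\beta)\big]\Big)\le D\,e^{-d(1-e^{-\delta/2})}.$$
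By Hölder's inequality, the left side of (4) is at most $D^{1-1/r}$ times the $r$-th root of this trace. This proves (4).

We have $\sum_j\kappa_j\|(I-P)\varphi_j\|^2=\sum_i\|(I-P)q_{x^i}\|^2=\tau n$. Together with (4), this gives
$$\int\|\psi_c-u_c\|^2dc\le ne^{-d}+\sum_J\sum_{j\in J}\kappa_j\|\mathbf 1_{\Omega_J}\varphi_j\|^2\le(e^{-d}+2\tau+4\zeta)\,n .$$
Apply Lemma 10 with $\nu=1/(d|B|)$ and $m=\lceil dNL_0/\nu\rceil=\lceil d^2Ne^{d(\mathcal E+3\delta)}\rceil$. All three terms of its bound tend to zero. ∎

An *oblivious feature map of sparsity $s$* is a jointly measurable random map $\phi:\mathbb R^d\to\ell_2$, drawn independently of the data, such that each $\phi(x)$ has at most $s$ nonzero coordinates in expectation. It need not be unbiased, bounded or shift-invariant.

**Theorem 15 (Lower bound for oblivious maps).** *Fix $R,\delta>0$ and let $d\to\infty$. For every oblivious feature map of sparsity $s\le e^{d(\mathcal E(R)-\delta)}$, there is a dataset of $\lfloor e^{Rd}\rfloor$ points such that, for the Gaussian kernel, $W\ge1-o(1)$ with probability $1-o(1)$.*

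The dataset is a sample from a Gaussian cloud whose kernel operator has effective rank slightly below $n$. The uncertainty principle forces each useful feature to be nonzero on about a $(1+2\gamma)^{-d}$ fraction of the cloud. The full proof is in Appendix C. Taking $R=1/c$ in Theorems 14 and 15 gives Theorem 4.

The upper bounds extend to scale mixtures of Gaussians, which include the Matérn and rational quadratic kernels.

**Corollary 16.** *Let $k(x)=\int\exp(-\pi e^{2t}\|x\|^2/2)\,\Lambda(dt)$, where the probability measure $\Lambda$ on $\mathbb R$ does not depend on $d$. For fixed $\epsilon$, Theorems 11 and 14 hold for $k$ with error $(\mathbb EW^2)^{1/2}\le3\epsilon$ (in Theorem 14, for large $d$) and with $O_{\epsilon,\Lambda}(\sqrt d)$ times as many weighted hash functions.*

*Proof.* Discard tails of $\Lambda$ of total mass at most $\epsilon^2$, and round the remaining values of $t$ to multiples of $\epsilon/\sqrt d$. The functions $q^{(t)}(x)=e^{dt/2}q(e^tx)$ satisfy
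$$\|q^{(t)}-q^{(t')}\|_2^2=2-2\cosh(t-t')^{-d/2}\le d(t-t')^2/2 .$$
By Claim 5(1), these changes move $K$ by at most $2\epsilon$ in $W$. Approximate each of the $O_{\epsilon,\Lambda}(\sqrt d)$ remaining Gaussian kernels with error $\epsilon$. Concatenate the feature maps, scaled by the square roots of their masses. By Claim 5(1), the squared error of this step is at most the weighted average of the individual squared errors. ∎

### 4.3 Approximate KRR

Suppose that we observe $y=\eta^*+\varepsilon$, where $\eta^*\sim N(0,K)$ and $\varepsilon\sim N(0,\lambda I)$ are independent. Exact KRR returns $Sy$ with $S=K(K+\lambda I)^{-1}$. Approximate KRR returns $\widetilde Sy$ with $\widetilde S=\widetilde K(\widetilde K+\lambda I)^{-1}$. For a matrix $M$, define
$$\operatorname{err}(M,K)=\big(\tfrac1n\mathbb E\|My-\eta^*\|^2\big)^{1/2}.$$

**Lemma 17.** *For every $\lambda>0$, $\operatorname{err}(\widetilde S,K)\le\operatorname{err}(S,K)+2W(K,\widetilde K)$.*

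*Proof.* Couple the two priors optimally and use the same noise for both. This shows that $|\operatorname{err}(M,K)-\operatorname{err}(M,\widetilde K)|\le W$ whenever $\|I-M\|_{op}\le1$. Both $S$ and $\widetilde S$ satisfy this condition. Since $\widetilde S$ is Bayes optimal for the prior $\widetilde K$,
$$\operatorname{err}(\widetilde S,K)\le\operatorname{err}(\widetilde S,\widetilde K)+W\le\operatorname{err}(S,\widetilde K)+W\le\operatorname{err}(S,K)+2W.\qquad∎$$

## A Basic lemmas and claims

**Proof of Claim 5.** Part 1 is the standard description of the Bures–Wasserstein distance (Bhatia et al., 2019). The formula for $F$ follows from the polar decomposition. Part 2 follows from part 1 and the inequality $\|K^{1/2}-\widetilde K^{1/2}\|_{HS}^2\le\|K-\widetilde K\|_*$ of Powers and Størmer (1970). For part 3, put $t=(\operatorname{tr}\widetilde K/n)^{1/2}$. Then $W^2\ge1+t^2-2\varphi t\ge1-\varphi^2$. For part 4, factor $\Delta=K^{1/2}\cdot(K^+)^{1/2}\Delta$. ∎

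**Proof of Claim 6.** Beckner (1975) proved that $\|\widehat u\|_{p'}\le A_p^d\|u\|_p$ for $1<p\le2$, where $1/p+1/p'=1$ and $A_p^2=p^{1/p}/p'^{1/p'}$. Let $1/p=1/2+t$. Applying Hölder's inequality on $S$ and on $T$ gives
$$\|P_Tu\|_2\le A_p^d\,(|S||T|)^t\|u\|_2 .$$
For $0\le t\le1/4$,
$$\frac{d}{dt}\ln A_p=-\ln(e/2)-\tfrac12\ln(1-4t^2)\le-\ln(e/2)+3t^2 .$$
Hence $\ln A_p\le-t\ln(e/2)+t^3$. Take $t=1/(4d^{1/3})$, so that $e^{dt^3}=e^{1/64}<2$. ∎

**Claim 18.** *Let $a,b,\theta>0$ with $ab=4\sinh^2\theta$. For every integer $r\ge1$, with the convention $x_{r+1}=x_1$,*
$$\int_{\mathbb R^r}\prod_{i=1}^re^{-\pi ax_i^2}\,b^{-1/2}e^{-\pi(x_i-x_{i+1})^2/b}\,dx=\frac1{2\sinh(r\theta)} .$$

*Proof.* The quadratic form in the exponent is circulant. So the integral equals $\prod_{j=0}^{r-1}(ab+2-2\cos(2\pi j/r))^{-1/2}$. Since $ab+2=2\cosh2\theta$, this is $(2\cosh(2r\theta)-2)^{-1/2}$. ∎

The next lemma underlies Theorems 7(b) and 12. A *grid dataset* consists of the centers of $n$ equal cubic cells that tile a cube $Q$ of volume $V$. Let $[x]$ be the center of the cell containing $x$, and put
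$$\delta_Q^2=\frac1V\int_Q\|q_{[x]}-\mathbf 1_Qq_x\|_2^2\,dx .$$
For any kernel, $\delta_Q\to0$ as the cells shrink and $Q$ grows. Indeed, translation is continuous in $L^2$, and by dominated convergence
$$\frac1V\int_Q\|\mathbf 1_{Q^c}q_x\|_2^2\,dx=\int q(u)^2\,\frac{|\{x\in Q:x+u\notin Q\}|}{V}\,du\to0 .$$

**Lemma 19.** *On a grid dataset, let $\widetilde K=\Phi\Phi^\top$ with $\Phi\in\mathbb R^{n\times D}$. For $x\in Q$, let $G(x)$ be the row of $\Phi$ belonging to $[x]$. Then for all $G'\in L^2(Q;\mathbb R^D)$, extended by zero, and all $\theta_1,\dots,\theta_D\ge0$,*
$$\frac Fn\le\delta_Q\sqrt{\frac{\operatorname{tr}\widetilde K}{n}}+\frac{\|G-G'\|_2}{\sqrt V}+\frac1V\sum_j\sqrt{\theta_j}\,\|G'_j\|_2+\Big(\frac1V\sum_j\|P_{\{\widehat k>\theta_j\}}G_j'\|_2^2\Big)^{1/2}.$$

*Proof.* By Claim 5(1),
$$\frac Fn=\Big\|\frac1V\int_Qq_{[x]}\,G(x)^\top dx\Big\|_* .$$
Replace $q_{[x]}$ by $\mathbf 1_Qq_x$, and then $G$ by $G'$. By Cauchy–Schwarz, these replacements cost at most the first two terms.

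What remains is the operator with columns $\mathcal TG'_j/V$, where $\mathcal Tu=\mathbf 1_Q\cdot(q*u)$. As an operator on $L^2(\mathbb R^d)$, $\mathcal T$ has $\|\mathcal T\|_{HS}=\sqrt V$. Split $G_j'=U_j+U_j'$ with $U_j=P_{\{\widehat k>\theta_j\}}G_j'$.

Since $\widehat q=\sqrt{\widehat k}$, we have $\|\mathcal TU'_j\|_2\le\sqrt{\theta_j}\|G_j'\|_2$. Summing over the columns gives the third term. The operator with columns $\mathcal TU_j$ has nuclear norm at most $\sqrt V(\sum_j\|U_j\|_2^2)^{1/2}$, which gives the fourth. ∎

## B Omitted proofs from Section 3

**Proof of Theorem 7(b).** Take a grid dataset. Let $\phi(x)$ be the feature vector, which has a coordinate $f_j(x)/\sqrt m$ for each bucket that meets $Q$, over all instances. Then $G(x)=\phi([x])$. Let $G'(x)$ be $\phi(x)$ with the coordinates of buckets not contained in $Q$ set to zero. Give each bucket of width $w$ the threshold $|w|/L$. We bound the expectations of the four terms of Lemma 19.

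The first has expectation at most $\delta_Q$, because $\mathbb E\operatorname{tr}\widetilde K=n$.

For the second, (2) gives
$$\mathbb E\|\phi([x])-\phi(x)\|^2=2-2k(x-[x]),\qquad\mathbb E\|\phi(x)-G'(x)\|^2\le\Pr_w\Big[x+\prod_l[-w_l,w_l]\not\subseteq Q\Big].$$
Averaged over $x\in Q$, both tend to zero as the cells shrink and $Q$ grows. So for a suitable grid, the first two terms contribute at most $\delta$.

An instance of width $w$ has at most $V/|w|$ buckets inside $Q$, each with $\|G_j'\|_2^2=|w|/m$. The third term is therefore at most $\sqrt{m/L}$.

Each of these buckets has a fraction $\Pr[Z<\ln L\mid w]$ of its squared norm at frequencies where $\widehat k>|w|/L$. So the square of the fourth term has expectation at most $\Pr[Z<\ln L]$. ∎

## C Omitted proofs from Section 4

**Proof of Theorem 12.** Take a grid dataset with $\delta_Q\le\sqrt\epsilon/4$. Suppose that $\Phi$ has $sn$ nonzeros and $W\le1-\epsilon$. Then $s>0$, since the zero matrix is at distance $1$. Delete the zero columns and put $\Theta=16s/\epsilon$.

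Let $v_j$ be the volume of the support of $G_j$. Then $\sum_jv_j=sV$ and $\|G\|_2^2=V\operatorname{tr}\widetilde K/n$. Apply Lemma 19 with $G'=G$ and $\theta_j=v_j/\Theta$.

By Cauchy–Schwarz, the third term is at most $\sqrt{s/\Theta}\,(\operatorname{tr}\widetilde K/n)^{1/2}$. Since $\int\widehat k=1$, the set $\{\widehat k>\theta_j\}$ has measure at most $\Theta/v_j$. By Claim 6, the fourth term is at most $\omega(\Theta)(\operatorname{tr}\widetilde K/n)^{1/2}$. Hence
$$F\le\big(\sqrt\epsilon/2+\omega(\Theta)\big)\,(n\operatorname{tr}\widetilde K)^{1/2}.$$
As $W^2\le1-\epsilon$, Claim 5(3) forces $\omega(\Theta)\ge\sqrt\epsilon/2$. This means that $\Theta\ge(e/2)^d(\epsilon/16)^{2d^{1/3}}$, and $s=\epsilon\Theta/16$ gives the result. ∎

**Proof of Lemma 13.** Put
$$a=2(y_2/y_1)\sinh\theta,\qquad b=2(y_1/y_2)\sinh\theta,\qquad C=\exp\big(\tfrac d2\,y_1y_2\sinh\theta\big).$$
Let $\Omega^*$ be the ball of radius $y_1r_d$ centered at the origin. Since $\pi r_d^2=d/4$,
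$$\mathbf 1_B(\xi)\le Ce^{-\pi b\|\xi\|^2},\qquad\mathbf 1_{\Omega^*}(x)\le Ce^{-\pi a\|x\|^2}.$$
By the first inequality, $P_B$ is at most $C$ times convolution with $p_b(x)=b^{-d/2}e^{-\pi\|x\|^2/b}$, in the semidefinite order. Traces of powers of positive operators are monotone in this order, so
$$\operatorname{tr}\big[(P_B\mathbf 1_\Omega P_B)^r\big]=\operatorname{tr}\big[(\mathbf 1_\Omega P_B\mathbf 1_\Omega)^r\big]\le C^r\int\prod_{i=1}^r\mathbf 1_\Omega(x_i)\,p_b(x_i-x_{i+1})\,dx .$$

We now use the theorem of Brascamp, Lieb and Luttinger (1974). For nonnegative functions $F_j$ on $\mathbb R^d$ vanishing at infinity and real numbers $c_{ji}$, the integral $\int\prod_jF_j(\sum_ic_{ji}x_i)\,dx$ does not decrease when every $F_j$ is replaced by its symmetric decreasing rearrangement. The function $p_b$ is already symmetric decreasing, so we may replace $\Omega$ by $\Omega^*$.

Finally, bound $\mathbf 1_{\Omega^*}$ by $Ce^{-\pi a\|x\|^2}$ and apply Claim 18 in each coordinate. The result is $C^{2r}(2\sinh(r\theta))^{-d}$. ∎

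**Proof of Theorem 15.** Project each $\phi(x)$ onto the unit ball. This preserves its support. By Claim 5(1) it does not increase $W$, because the projection is a contraction that fixes unit vectors. So we may assume that $\|\phi(x)\|\le1$, and hence $F\le n$.

We will draw the data i.i.d. from a density $\mu$ and show that $\mathbb EF/n\to0$, where the expectation is over both $\phi$ and the data. Some fixed dataset then has the same property. The theorem follows from Markov's inequality and $W^2\ge1-2F/n$.

*The distribution.* Choose $R'=g(\gamma)\in(0,R)$ with $\mathcal E(R')\ge\mathcal E(R)-\delta/2$, and let $\beta=\beta(\gamma)$. Let $\mu$ be the density of $N(0,\sigma^2I)$, where $\sigma^2=\gamma(1+\gamma)/\pi$. Define $\mathcal Su=q*(\sqrt\mu\,u)$. Then
$$\|\mathcal S\|_{HS}=1,\qquad\mathcal S\mathcal S^*=\mathbb E_{x\sim\mu}\,q_xq_x^\top .$$

The operator $\mathcal S^*\mathcal S$ has kernel $\sqrt{\mu(x)}\,k(x-y)\sqrt{\mu(y)}$. In dimension one, apply Claim 18 with $b=2$ and $a=1/(2\pi\sigma^2)=2\sinh^2\beta$. It shows that the $r$-th power of this operator has trace $(2\sinh\beta)^r/(2\sinh(r\beta))$ for every $r$. Its nonzero eigenvalues are therefore $(1-e^{-2\beta})e^{-2\beta j}$ for $j\ge0$. They form the geometric distribution with mean $\gamma$, which has entropy $R'$.

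In dimension $d$ the eigenvalues form the product distribution. By the law of large numbers, for every fixed $\delta'>0$:

- the largest $e^{d(R'+\delta')}$ eigenvalues have sum $1-o(1)$;
- the largest $e^{d(R'-\delta')}$ eigenvalues have sum $o(1)$.

*From the sample to the population.* Fix $\phi$, and put
$$M=\mathbb E_{x\sim\mu}\,q_x\phi(x)^\top,\qquad M_n=\frac1n\sum_iq_{x^i}\phi(x^i)^\top .$$
Then $F/n=\|M_n\|_*$. Let $\Pi$ project onto the top $D=\lfloor e^{d(R+R')/2}\rfloor$ eigenvectors of $\mathcal S\mathcal S^*$. Taking expectations over the data,
$$\mathbb E\|M_n\|_*\le\|M\|_*+\sqrt D\,\mathbb E\|M_n-M\|_{HS}+\mathbb E\|(I-\Pi)q_x\|_2\le\|M\|_*+\sqrt{D/n}+o(1).$$
Here $D/n\to0$. With probability at least $1-1/d$ over $\phi$, we have $\sum_j\mu\{\phi_j\ne0\}\le ds$. It suffices to show that $\|M\|_*=o(1)$ uniformly over such $\phi$.

Write $M=\mathcal SG$, where $G$ has columns $G_j=\sqrt\mu\,\phi_j$. Then $\|G\|_{HS}\le1$. Set $\alpha=(1+2\gamma)^{-d}e^{-\delta d/4}$. Call column $j$ *heavy* if $\mu\{\phi_j\neq0\}>\alpha$, and *light* otherwise.

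*Heavy columns.* There are at most $ds/\alpha\le d\,e^{d(R'-\delta/4)}$ of them. Let $\Pi'$ project onto their span. By Ky Fan's principle and the second eigenvalue estimate,
$$\|\mathcal SG_{\rm heavy}\|_*\le\|\mathcal S\Pi'\|_{HS}=o(1).$$

*Light columns.* In the frequency domain, $\mathcal S$ has kernel $\widehat q(\xi')\,\widehat{\sqrt\mu}(\xi'-\xi)$. So $\|\mathcal SP_T\|_{HS}^2$ is the probability of the set $T$ under $N(0,\sigma_*^2I)$, where
$$\sigma_*^2=\frac1{4\pi}+\frac1{16\pi^2\sigma^2},\qquad\text{and hence}\qquad\sigma\sigma_*=\frac{1+2\gamma}{4\pi}.$$
Let $X$ and $T$ be the balls of radii $(1+d^{-1/4})\sigma\sqrt d$ and $(1+d^{-1/4})\sigma_*\sqrt d$ centered at the origin. Then $\|\mathcal S\mathbf 1_{X^c}\|_{HS}=o(1)$ and $\|\mathcal S(I-P_T)\|_{HS}=o(1)$.

On $X$ we have $\mu\ge(2\pi e\sigma^2)^{-d/2}e^{-o(d)}$. Also $|T|\le(2\pi e\sigma_*^2)^{d/2}e^{o(d)}$. So for every light column,
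$$|X\cap\{\phi_j\ne0\}|\cdot|T|\le\alpha\,(2\pi e\,\sigma\sigma_*)^de^{o(d)}=(e/2)^d\,e^{-\delta d/4+o(d)} .$$
By Claim 6, $\|P_T\mathbf 1_XG_{\rm light}\|_{HS}=o(1)$. Decomposing the identity as $\mathbf 1_{X^c}+(I-P_T)\mathbf 1_X+P_T\mathbf 1_X$ gives
$$\|\mathcal SG_{\rm light}\|_*\le\|\mathcal S\mathbf 1_{X^c}\|_{HS}+\|\mathcal S(I-P_T)\|_{HS}+\|P_T\mathbf 1_XG_{\rm light}\|_{HS}=o(1).$$
Thus $\|M\|_*=o(1)$, which completes the proof. ∎
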